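# Selecting explanatory latent variables can require exponentially many observations when feedback is allowed

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an exploratory structural equation model, each of $q$ latent variables is regressed on all the others, and sparsity decides which are outcomes and which are explanatory. We show that, for Gaussian residuals with unknown variances, this freedom can make the necessary sample size exponential in $q$. For every parameter in an explicit box, an acyclic model with at most two predictors per equation is within Kullback–Leibler divergence $16^{-(q-2)}$ of a stable feedback model with different explanatory variables. The two models have equally many nonzero coefficients, all bounded away from zero uniformly in $q$. For almost every such parameter, sparsity identifies the explanatory variables of both. If feedback is excluded in advance and each latent variable has two indicators with unit loadings, polynomially many observations recover the same acyclic model. A second construction, in which both models have feedback, gives an exponential bound with bounded degrees and bounded condition numbers. Conversely, for any acyclic diagram with $O(q)$ arrows, none of them covered, most bounded parameter values are at distance at least $\exp\{-O(q\log q)\}$ from all other equally sparse models. Among such diagrams, the first construction is thus optimal up to a logarithmic factor in the exponent.

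*Keywords:* Feedback, Lower bound, Oracle property, Structural equation models, Variable selection

*2020 MSC:* 62H22, 62H25, 62C20

## 1. Introduction

Structural equation models (SEMs) describe relations among latent variables that are measured through noisy indicators. Penalized likelihood [5] is now a common way to choose these relations from data; see, e.g., [8]. In particular, Zhang, Tian and Tang [21] proposed regressing every latent variable on all the others, without any acyclicity restriction, and reading the outcome and explanatory variables from the zeros of a penalized estimate. They stated an oracle property for a fixed model as the sample size $n$ grows.

The large-sample theory of such searches has since developed considerably. Ghassami et al. [7] studied equivalence and consistent selection for Gaussian models with feedback, and Khorasani et al. [11] added latent confounders. Ng et al. [13] gave conditions under which a sparsity penalty asymptotically returns an acyclic model without an acyclicity constraint. These results do not say how large $n$ must be. One would like a version in which $n$ is polynomial in the number $q$ of latent variables and in the reciprocal of the smallest nonzero coefficient, at least for typical coefficients.

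Guarantees of this kind exist in neighboring problems, such as acyclic models with equal residual variances [6] and feedback models under interventions [9]. For non-Gaussian feedback models, Oh et al. [15] proved a lower bound that is at most linear in $q$, and matched it under separation conditions. Known negative results for Gaussian models concern weak signals [1, 12] or near-cancellation of paths [17]. Uhler et al. [20] showed that strong faithfulness, a sufficient condition for certain algorithms, fails on a large set of parameters. To our knowledge, no exponential information-theoretic bound has been given that holds throughout a box of well-separated coefficients.

This paper gives such a bound and shows that allowing feedback is its cause. The example is an autoregression with a common factor, whose smallest coefficients have order $\beta\le1/8$. Distinguishing it from an equally sparse feedback model, in which the common factor is an outcome, requires $n\ge(2\beta)^{-(2q-4)}/2$. Under a simple measurement design, an acyclic search needs only $O(q^6\beta^{-4}\log q)$ observations. We also give an example with bounded degrees in which both models have feedback. Finally, we prove a converse for typical parameters of every acyclic diagram without covered arrows.

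Several ingredients have precedents. The constructions reverse a Gaussian Markov chain in time, which is an instance of the rotations of residuals studied in [7]. Richardson [16] showed, using chains of reciprocal effects, that Markov equivalence of cyclic graphs is not a local property. Our second example uses such a chain, and was also suggested by the exponentially localized modes of mechanical lattices [10]. Identification by counting dimensions is used, e.g., in [1, 11]. Our converse rests on a quantitative form of that argument.

Section 2 states the results. Section 3 gives the main construction in closed form, Section 4 evaluates it numerically, and Section 5 discusses what remains open. The proofs are completed in Appendices A and B.

## 2. Limits of latent variable selection

### 2.1. Model formulation

Following [21], we observe $n$ independent copies of $\boldsymbol y$, where

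$$
\boldsymbol y=\boldsymbol\mu+\Lambda\boldsymbol\omega+\boldsymbol\epsilon,\qquad \boldsymbol\omega=\Pi\boldsymbol\omega+\boldsymbol\delta. \tag{1}
$$

The vectors $\boldsymbol\epsilon$ and $\boldsymbol\delta$ are independent, centered and Gaussian, with diagonal covariance matrices. The $q\times q$ matrix $\Pi$ has zero diagonal, and $I-\Pi$ is nonsingular. The residual variances $\gamma_j^2>0$ form the diagonal matrix $\Psi$. We call $\vartheta=(\Pi,\Psi)$ a *structural equation* and write

$$
\Sigma(\vartheta)=(I-\Pi)^{-1}\Psi(I-\Pi)^{-\top}.
$$

The *diagram* of $\vartheta$ has an arrow $j\to\ell$ when $\pi_{\ell j}\ne0$, and $\|\Pi\|_0$ is the number of arrows. A variable is an *outcome* if it has a parent, and *explanatory* if it has a child but no parent. Let $\mathcal X(\vartheta)$ be the set of explanatory variables. Every variable counts as its own ancestor. We call $\vartheta$ *stable* if the matrix $(|\pi_{\ell j}|)$ has spectral radius below one.

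We write $\mathrm{KL}(\vartheta,\vartheta')$ for the Kullback–Leibler divergence between the corresponding laws of $\boldsymbol\omega$, and $\|\cdot\|_{\max}$ for the largest absolute entry. The letter $C$ denotes an absolute constant that may change from line to line.

### 2.2. The selection problem

The $q^2$ structural parameters enter the likelihood only through the $q(q+1)/2$ entries of $\Sigma$. For $q\ge2$, the full information matrix is therefore singular, and Condition (C4) of [21] cannot hold. Selection has to rest on sparsity.

We say that the explanatory set is *identified at* $\vartheta$ if $\mathcal X(\vartheta')=\mathcal X(\vartheta)$ whenever $\Sigma(\vartheta')=\Sigma(\vartheta)$ and $\|\Pi'\|_0\le\|\Pi\|_0$. The difficulty of selecting the whole diagram is measured by

$$
\Delta(\vartheta)=\inf\big\{\|\Sigma(\vartheta')-\Sigma(\vartheta)\|_{\max}:\ \|\Pi'\|_0\le\|\Pi\|_0,\ \vartheta'\text{ and }\vartheta\text{ have different diagrams}\big\}.
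$$

Let $\Delta_{\rm ac}(\vartheta)$ be the same infimum over acyclic $\vartheta'$.

We use the following conditions. In the first two, $q=m+2\ge4$, $0<\beta\le1/8$, and all residual variances lie in $[1,3/2]$.

**(A1)** The latent variables are $w,v_0,\dots,v_m$, and

$$
w=\delta_w,\quad v_0=\delta_0,\quad v_j=a_jv_{j-1}+b_jw+\delta_j\quad(1\le j\le m), \tag{2}
$$

with $a_j\in[\beta,2\beta]$ and $b_j\in[1,3/2]$.

**(A2)** The latent variables are $v_0,\dots,v_{m+1}$, and

$$
v_0=\delta_0,\quad v_{m+1}=\delta_{m+1},\quad v_j=b_jv_{j-1}+a_jv_{j+1}+\delta_j\quad(1\le j\le m), \tag{3}
$$

with $a_j\in[\beta,2\beta]$ and $b_j\in[1/4,1/2]$.

**(A3)** Each latent variable has two indicators that load on it alone, with unit loadings and unknown error variances at most one.

Model (2) is a simple relative of the autoregressive latent trajectory model [2]. Condition (A3) is used only for upper bounds on $n$. The lower bounds allow any measurement parameters, held fixed across the competing equations, even if they are known.

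### 2.3. Lower bounds

**Theorem 1 (An acyclic model).** *Let $\vartheta$ satisfy (A1), so that $\mathcal X(\vartheta)=\{v_0,w\}$. For each $k\in\{1,\dots,m\}$, there is a structural equation $\vartheta_k$ such that:*

*(i) $\mathcal X(\vartheta_k)=\{v_0,v_k\}$, and $w$ is an outcome.*

*(ii) $\vartheta_k$ is stable. Like $\vartheta$, it has exactly $2m$ nonzero coefficients, at most two in each equation. Their absolute values lie in $[\beta/2,3]$, and the residual variances lie in $[1/6,8]$.*

*(iii) $\mathrm{KL}(\vartheta,\vartheta_k)\le(2\beta)^{2k}$ and $\|\Sigma(\vartheta_k)-\Sigma(\vartheta)\|_{\max}\le8(2\beta)^k$.*

*Moreover, for almost every $\vartheta$ satisfying (A1), the explanatory set is identified at $\vartheta$ and at every $\vartheta_k$.*

The last assertion shows that the following bounds do not come from a lack of identifiability.

**Corollary 1 (Sample size).** *Let $\vartheta$ satisfy (A1), and consider any estimator of the explanatory set.*

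*(i) If it is correct with probability at least $3/4$ under both $\vartheta$ and $\vartheta_m$, then*

$$
n\ge\tfrac12(2\beta)^{-(2q-4)}\ge\tfrac12\,16^{\,q-2}.
$$

*(ii) Let $k_0$ be the least positive integer with $n(2\beta)^{2k_0}\le1$. If $k_0\le m$, then under at least one of $\vartheta,\vartheta_{k_0},\dots,\vartheta_m$ the estimator is correct with probability at most $2/(q-k_0)$.*

For fixed $q$, part (i) requires $\beta$ to be at least of order $n^{-1/(2q-4)}$. If $n=e^{o(q)}$, part (ii) shows that the worst-case probability of correct selection is $O(1/q)$.

The penalized likelihood can fail at the acyclic equation itself.

**Proposition 1 (Penalized likelihood).** *Suppose that (A1) holds and that $\boldsymbol\omega$ is observed without error. Maximize the log-likelihood minus $\sum_{\ell\ne j}\phi(|\pi_{\ell j}|)$ over all structural equations, where $\phi$ is constant on $[\beta/2,\infty)$. The probability that some global maximizer satisfies (A1) is at most $1/2+\sqrt n\,(2\beta)^{q-2}$.*

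This covers BIC, and SCAD with $a\lambda_n\le\beta/2$ in the notation of [5, 21]. At the center of the box, the oracle estimator satisfies (A1) with probability near one as soon as $n\beta^2/\log q$ is large. In that range, it fails to be a global maximizer about half the time or more, until $n$ is exponential in $q$.

In (2), the variable $w$ has many children. This feature is unnecessary when the true model has feedback.

**Theorem 2 (Bounded degrees).** *There are absolute constants $C_0$ and $\beta_0>0$, with $C_0\beta_0\le1/2$, such that the following holds. For every $\vartheta$ satisfying (A2) with $\beta\le\beta_0$, there is a structural equation $\vartheta'$ such that:*

*(i) $\mathcal X(\vartheta)=\{v_0,v_{m+1}\}$ and $\mathcal X(\vartheta')=\{v_1,v_{m+1}\}$.*

*(ii) Both equations are stable and have $2m$ nonzero coefficients, with absolute values in $[\beta/8,1]$. In both, each variable has at most two parents and two children, and the eigenvalues of $\Sigma$ lie in $[1/4,25]$.*

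*(iii) $\mathrm{KL}(\vartheta,\vartheta')\le(C_0\beta)^{2q-4}$. Hence correct selection with probability $3/4$ under both equations requires $n\ge(C_0\beta)^{-(2q-4)}/2$.*

*For almost every such $\vartheta$, the explanatory set is identified at $\vartheta$ and at $\vartheta'$.*

### 2.4. Upper bounds

Under (A3), let $\hat\Sigma_{j\ell}$ be the sample covariance between the first indicator of variable $j$ and the second indicator of variable $\ell$. For $\tau,\alpha\in(0,1)$, the standard tail bound for Gaussian sample covariances gives $\|\hat\Sigma-\Sigma\|_{\max}\le\tau$ with probability at least $1-\alpha$ when

$$
n\ge C(1+\|\Sigma\|_{\max})^2\tau^{-2}\log(q/\alpha). \tag{4}
$$

Call a structural equation a *sparsest $\tau$-fit* if it has the fewest arrows among those whose covariance is within $\tau$ of $\hat\Sigma$ in $\|\cdot\|_{\max}$. On the event above, the true equation is a candidate. Every sparsest $\tau$-fit then has the true diagram, provided that $2\tau<\Delta(\vartheta)$. The same holds for acyclic fits with $\Delta_{\rm ac}$ in place of $\Delta$.

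**Theorem 3 (Acyclic search).** *Every $\vartheta$ satisfying (A1) has $\Delta_{\rm ac}(\vartheta)\ge\beta^2/(400q^3)$. If (A3) also holds and $n\ge Cq^6\beta^{-4}\log(q/\alpha)$, the sparsest acyclic fit with $\tau=\beta^2/(1200q^3)$ has the true diagram with probability at least $1-\alpha$.*

An arrow $x\to y$ is *covered* if the parents of $y$ are exactly $x$ and the parents of $x$. A covered arrow of an acyclic diagram can be reversed without changing the model [4], so its presence forces $\Delta=0$. The next result treats all other acyclic diagrams.

**Theorem 4 (Unrestricted search).** *Let $G$ be an acyclic diagram with $s\ge1$ arrows, none of them covered. Put $d=q+s$, and let $M\ge2$. Draw the parameters of $G$ from a density bounded by $M^d$, with coefficients in $[-M,M]$ and variances in $[1/M,M]$. Then, for all $\varepsilon>0$,*

$$
\Pr\{\Delta(\vartheta)<\varepsilon\}\le(qM)^{Cd}\varepsilon^{1/4}. \tag{5}
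$$

*Suppose also that (A3) holds and $n\ge(qM)^{Cd}\alpha^{-9}$. For a suitable $\tau=\tau(q,d,M,\alpha)$ and all parameters outside a set of probability $\alpha$, the sparsest $\tau$-fit has diagram $G$ with probability at least $1-\alpha$.*

In (2), every variable has zero or two parents, so no arrow is covered. Apply Theorem 4 to the uniform distribution on the box (A1), with $M=1/\beta$ and $d\le3q$. Together with Theorem 1, it shows that

$$
(\beta/q)^{Cq}\le\Delta(\vartheta)\le8(2\beta)^{q-2}
$$

on at least 99% of the box. The exponents agree up to a constant factor when $\beta\le1/q$, and up to a factor $O(\log q)$ in general.

## 3. Construction of the competing equations

We use the fact that a Markov chain is also Markov in reverse. If $z_0,\dots,z_k$ is a centered Gaussian Markov chain and $e_j$ is the residual of $z_{j-1}$ regressed on $z_j$, then $e_1,\dots,e_k,z_k$ are independent.

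Fix $\vartheta$ satisfying (A1) and $k\in\{1,\dots,m\}$. For $0\le j\le k$, set

$$
A_j=a_{j+1}\cdots a_k,\qquad B_j=\sum_{\ell=j+1}^kA_\ell b_\ell,\qquad t_k=A_0/B_0,
$$

where $A_k=1$ and $B_k=0$. Replace the first equation of (2) by

$$
w=-t_kv_0+\delta_w. \tag{6}
$$

This changes only the conditional mean of $w$ given $v_0$. The divergence between the old and new laws is therefore

$$
t_k^2\gamma_0^2/(2\gamma_w^2). \tag{7}
$$

The modified system has $2m+1$ coefficients. We now represent its law with $2m$.

Put $z_j=A_jv_j+B_jw$. In the modified system,

$$
z_0=B_0\delta_w,\qquad z_j-z_{j-1}=A_j\delta_j,\qquad z_k=v_k.
$$

Thus $(z_j)$ is a random walk, independent of $\delta_0,\delta_{k+1},\dots,\delta_m$. Define

$$
V_j=\operatorname{var}(z_j)=B_0^2\gamma_w^2+\sum_{\ell=1}^jA_\ell^2\gamma_\ell^2,\qquad r_j=\frac{V_{j-1}}{V_j},\qquad e_j=z_{j-1}-r_jz_j.
$$

Then $\operatorname{var}(e_j)=r_jA_j^2\gamma_j^2$, and the $q$ variables

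$$
v_0,\ v_k,\ e_1,\dots,e_k,\ \delta_{k+1},\dots,\delta_m \tag{8}
$$

are independent.

The key point is that $e_j$, like $\delta_j$, involves only $v_{j-1}$, $v_j$ and $w$. Solving for $v_j$ when $j<k$, and for $w$ when $j=k$, gives

$$
v_j=\frac{a_j}{r_j}v_{j-1}+\Big(\frac{b_j}{r_j}+\frac{A_jB_j\gamma_j^2}{V_{j-1}}\Big)w-\frac{e_j}{r_jA_j}\qquad(1\le j<k), \tag{9}
$$

$$
w=\frac{r_k}{b_k}v_k-\frac{a_k}{b_k}v_{k-1}+\frac{e_k}{b_k}. \tag{10}
$$

Let $\vartheta_k$ consist of (9), (10) and the original equations for $v_{k+1},\dots,v_m$, with no predictors for $v_0$ or $v_k$. Its residuals are nonzero multiples of the independent, nondegenerate variables (8). Hence $I-\Pi_k$ is nonsingular, and $\vartheta_k$ has exactly the law of the modified system.

## 4. A numerical example

Take $a_j=1/4$, $b_j=1$ and unit residual variances. For $m=k=2$, the competing equation is

$$
v_1=\tfrac{13}{50}v_0+\tfrac65w+\delta_1',\qquad w=\tfrac{13}{21}v_2-\tfrac14v_1+\delta_w',
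$$

where $v_0,v_2,\delta_1',\delta_w'$ are independent with variances $1,\,21/8,\,26/25,\,13/21$. The last outcome has become explanatory, and the common factor has become an outcome.

For general $m$, we have $1/t_m=4(4^m-1)/3$. By (7) and Pinsker's inequality, the total variation distance between the two sampling distributions is at most $\sqrt n\,t_m/2$. Correct selection with probability $3/4$ under both equations thus requires $n\ge t_m^{-2}$; see Table 1.

**Table 1.** Necessary sample sizes in the example.

| $q$ | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| $n\ge$ | 400 | 7,056 | 115,600 | $2.9\times10^7$ | $7.6\times10^9$ |

The second experiment in [21] has $q=10$ and $n=500$, with a different diagram. At those sizes, our two sampling distributions are within total variation distance $1.3\times10^{-4}$.

## 5. Discussion

Sparsity, stability and a lower bound on the nonzero coefficients do not ensure that Gaussian latent variable selection succeeds with polynomially many observations. By Theorem 2, adding bounds on the degrees and eigenvalues does not suffice either. Theorems 1 and 3 show that prior knowledge of acyclicity can save exponentially many observations, even where it is not needed for identification.

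Some questions remain open. We do not know whether an acyclic model with bounded numbers of both parents and children can be exponentially hard throughout a box of fixed width. Both exponential examples use reciprocal pairs of arrows, so they do not cover searches that allow only longer cycles. Theorem 4 does not treat cyclic true models, and its factor $\log q$ may be removable. Finally, our upper bounds use exhaustive search and make no claim about computation.

## Appendix A: Proofs of theorems

**Proof of Theorem 1.** Part (i) and the number of coefficients follow from (9) and (10).

For the rest of (ii), note that $A_j\le4^{-(k-j)}$. Hence $1\le B_0\le2$, $1\le V_j\le8$, and $B_j\le B_0\le V_0$. Also $1/r_j=1+A_j^2\gamma_j^2/V_{j-1}$ is at most $35/32$ for $j<k$, and at most $5/2$ for $j=k$.

It follows that the two coefficients in (9) lie in $[\beta,0.3]$ and $[1,2.1]$, and the residual variance $\gamma_j^2/r_j$ lies in $[1,2]$. The absolute coefficients in (10) lie in $[4/15,1]$ and $[2\beta/3,1/4]$, and the residual variance $r_k\gamma_k^2/b_k^2$ lies in $[1/6,3/2]$. The variance of $v_k$ is $V_k$.

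All cycles lie within $\{w,v_1,\dots,v_{k-1}\}$. On this set, give $w$ weight $1$ and each $v_j$ weight $3.5$. The corresponding block of absolute coefficients strictly decreases every coordinate of this positive vector, because $0.3\times3.5+2.1<3.5$ and $3.5/4<1$. This proves stability.

Since $t_k\le(2\beta)^k$, the divergence bound follows from (7). For $j\ge1$, let $h_j\in[1,2]$ be the total effect of $w$ on $v_j$ in (2), so that $t_j=a_1\cdots a_j/h_j$. Under (6),

$$
v_j=h_j(t_j-t_k)v_0+h_j\delta_w+\sum_{\ell=1}^ja_{\ell+1}\cdots a_j\,\delta_\ell. \tag{A.1}
$$

Only the coefficients of $v_0$ differ from those under (2). They originally lie in $[0,1]$ and change by at most $2t_k$. Each covariance thus changes by at most $\frac32(4t_k+4t_k^2)\le8t_k$, which completes (iii).

For identification, we apply Lemma 1. The parameter $\vartheta$ is a rational function of $\Sigma(\vartheta)$, and of each $\Sigma(\vartheta_k)$: regress $v_j$ on $(v_{j-1},w)$, and $w$ on $v_0$. Under $\vartheta$, the only uncorrelated pair is $\{v_0,w\}$.

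Since $1/t_j=\sum_{\ell\le j}b_\ell/(a_1\cdots a_\ell)$, we have $1/4\ge t_1>\dots>t_m>0$. By (6) and (A.1), the only variable uncorrelated with $v_0$ under $\vartheta_k$ is $v_k$. Any two variables other than $v_0$ have covariance at least $\gamma_w^2-\gamma_0^2/16>0$. Lemma 1 therefore applies to each of the $m+1$ families. □

**Proof of Corollary 1.** Passing from $\boldsymbol\omega$ to $\boldsymbol y$ cannot increase the divergence. By Pinsker's inequality, the sampling distributions under $\vartheta$ and $\vartheta_k$ are within total variation distance $\sqrt{n/2}\,(2\beta)^k$. In (i), this distance must be at least $1/2$ for $k=m$.

In (ii), the $q-k_0$ explanatory sets are distinct, so the events of correct selection are disjoint. Comparing each probability with its value under $\vartheta$, we see that the success probabilities sum to at most

$$
1+\sqrt{n/2}\sum_{k\ge k_0}(2\beta)^k\le2.\qquad\square
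$$

**Proof of Proposition 1.** Let $S_{00}$ be the sample sum of squares of $v_0$, and $S_{w0}$ the sum of products of $w$ and $v_0$. Both are centered if an intercept is fitted.

Suppose that a global maximizer $\hat\vartheta$ satisfies (A1), and apply Section 3 to it with $k=m$. By Theorem 1(ii), the penalty is unchanged. By (6), the log-likelihood changes by

$$
-\hat t_m(2S_{w0}+\hat t_mS_{00})/(2\hat\gamma_w^2),\qquad0<\hat t_m\le(2\beta)^m.
$$

This cannot be positive, so $S_{w0}\ge-(2\beta)^mS_{00}/2$. Given the observations of $v_0$, we have $S_{w0}\sim\mathcal N(0,\gamma_w^2S_{00})$. The probability of the last inequality is therefore at most

$$
\frac12+\frac{(2\beta)^m\,\mathrm E\sqrt{S_{00}}}{2\sqrt{2\pi}}\le\frac12+\sqrt n\,(2\beta)^m.\qquad\square
$$

**Proof of Theorem 2.** Write $x\approx y$ when $|x/y-1|\le C\beta$, and take $\beta_0$ sufficiently small. All row and column sums of $\Pi$ are at most $3/4$. Thus $\vartheta$ is stable, $\|\Pi\|_{\rm op}\le3/4$, and the eigenvalues of $\Sigma(\vartheta)$ lie in $[16/49,24]$.

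*Step 1: a Markov chain independent of $v_0$.* Set $c_{m+1}=0$ and $c_j=b_j/(1-a_jc_{j+1})$ for $j=m,\dots,1$. By induction, $1/4\le c_j\le1$ and $c_j\approx b_j$ for $j\le m$. By (3), the variables $f_j=v_j-c_jv_{j-1}$ satisfy

$$
f_{m+1}=\delta_{m+1},\qquad f_j=\frac{a_jf_{j+1}+\delta_j}{1-a_jc_{j+1}}\quad(1\le j\le m). \tag{A.2}
$$

They form a Markov chain independent of $v_0$, with $\operatorname{var}(f_j)\approx\gamma_j^2$. Reversing the chain gives

$$
f_{j+1}=\rho_jf_j+\eta_{j+1},\qquad\rho_j\approx a_j\gamma_{j+1}^2/\gamma_j^2,\qquad\operatorname{var}(\eta_{j+1})\approx\gamma_{j+1}^2.
$$

Here $\eta_{j+1}$ is independent of $(v_0,f_1,\dots,f_j)$, and hence of $(v_0,\dots,v_j)$.

*Step 2: a Markov chain independent of $v_1$.* Define

$$
D_2=\frac{\operatorname{cov}(v_1,f_2)}{\operatorname{var}(v_1)}=\frac{\rho_1\operatorname{var}(f_1)}{\operatorname{var}(v_1)},\qquad D_{j+1}=\frac{\rho_jD_j}{c_j+D_j}\quad(2\le j\le m).
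$$

Then $0<D_2\le\rho_1$ and $0<D_{j+1}\le\rho_j\min(1,4D_j)$. Thus every $D_j$ is at most $C\beta$, and $D:=D_{m+1}\le(C\beta)^m$.

Put $g_j=f_j-D_jv_{j-1}$ for $2\le j\le m+1$. The variable $g_2$ is independent of $v_1$, and substitution gives

$$
g_{j+1}=\frac{\rho_jc_j}{c_j+D_j}\,g_j+\eta_{j+1}.
$$

So $(g_j)$ is a Markov chain independent of $v_1$, with $\operatorname{var}(g_j)\approx\gamma_j^2$. Reversing it gives $g_j=r_jg_{j+1}+e_j$, where $r_j\approx a_j$ and the variables $v_1,e_2,\dots,e_m,g_{m+1}$ are independent and nondegenerate.

*Step 3: the competing equation.* Let $v_j'=v_j$ for $j\le m$, and let $v_{m+1}'=g_{m+1}=v_{m+1}-Dv_m$. Put $c_j'=c_j+D_j$ for $2\le j\le m$, and $c_{m+1}'=0$. Then $g_j=v_j'-c_j'v_{j-1}'$, so

$$
v_j'=\frac{c_j'v_{j-1}'+r_jv_{j+1}'+e_j}{1+r_jc_{j+1}'}\qquad(2\le j\le m). \tag{A.3}
$$

Regressing $v_0$ on $v_1-a_1v_2=b_1v_0+\delta_1$ gives

$$
v_0'=u(v_1'-a_1v_2')+e_0,\qquad u=\frac{b_1\gamma_0^2}{\gamma_1^2+b_1^2\gamma_0^2}\in[1/8,3/4]. \tag{A.4}
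$$

The variables $v_1,\dots,v_{m+1}$ are functions of $b_1v_0+\delta_1,\delta_2,\dots,\delta_{m+1}$, so they are independent of $e_0$. Equations (A.3) and (A.4), with no predictors for $v_1'$ or $v_{m+1}'$, therefore define a structural equation $\vartheta'$ for the vector $(v_j')$.

The two coefficients in (A.3) are $\approx b_j$ and $\approx a_j$. All absolute row sums of $\Pi'$ are below one. The map from $(v_j)$ to $(v_j')$ has singular values in $[1-D,1+D]$. These facts prove (i) and (ii).

That map changes only the conditional mean of the last variable given the others. Hence

$$
\mathrm{KL}(\vartheta,\vartheta')=\frac{D^2\operatorname{var}(v_m)}{2\operatorname{var}(\eta_{m+1})}\le(C_0\beta)^{2m},
$$

and (iii) follows as in Corollary 1.

*Step 4: identification.* Since $f_j$ is independent of $v_0$, we have $c_j=\operatorname{cov}(v_0,v_j)/\operatorname{cov}(v_0,v_{j-1})$, with a positive denominator. The regressions (A.2) then recover $\vartheta$ rationally from $\Sigma(\vartheta)$. In turn, $\Sigma(\vartheta)$ is recovered from $\Sigma(\vartheta')$ through $D=-\operatorname{cov}(v_0',v_{m+1}')/\operatorname{cov}(v_0',v_m')$.

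The coefficients in (3) and (A.3) are positive, and $D>0$. So the only uncorrelated pair is $\{v_0,v_{m+1}\}$ under $\vartheta$, and $\{v_1,v_{m+1}\}$ under $\vartheta'$. Lemma 1 applies to both families. □

**Proof of Theorem 3.** Fix a nonempty $W\subseteq\{0,\dots,m\}$. If $i$ is the predecessor of $j$ in $W$, substitution in (2) gives

$$
v_j=\bar a_jv_i+\bar b_jw+\bar\delta_j,\qquad\bar a_j=a_{i+1}\cdots a_j.
$$

For the smallest element of $W$, the first term is absent. The residuals are independent of one another and of $w$, with variances $\bar\gamma_j^2\in[1,8/5]$. Also $\bar b_0=0$, and $\bar b_j\in[1,2]$ for $j\ge1$.

Let $K$ be the inverse covariance matrix of $(w,v_W)$, and $J$ that of $v_W$. Then

$$
\kappa_j:=-K_{wv_j}=\bar b_j/\bar\gamma_j^2-\bar a_\ell\bar b_\ell/\bar\gamma_\ell^2,
$$

where $\ell$ is the successor of $j$ in $W$, and the last term is absent if there is none. For $j\ge1$, this gives $1/8\le\kappa_j\le\bar b_j/\bar\gamma_j^2$. For consecutive $i<j$ in $W$,

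$$
-K_{v_iv_j}=\frac{\bar a_j}{\bar\gamma_j^2},\qquad-J_{v_iv_j}=\frac{\bar a_j}{\bar\gamma_j^2}+\frac{\kappa_i\kappa_j}{K_{ww}}.
$$

Both quantities are at least $\bar a_j/12$. This is immediate except for the second one when $i=0$. In that case, put $x=\bar b_j^2/\bar\gamma_j^2\le4$. Since $K_{ww}\ge2/3+x$ and $\kappa_0=-\bar a_j\bar b_j/\bar\gamma_j^2$,

$$
-J_{v_0v_j}\ge\frac{\bar a_j}{\bar\gamma_j^2}\Big(1-\frac{x}{2/3+x}\Big)\ge\frac{5\bar a_j}{56}.
$$

Consequently, in the inverse covariance matrix of any set of latent variables, the entry for a pair has absolute value at least $\beta^2/12$ in each of these cases:

(a) the pair is adjacent in (2);

(b) the pair is $\{v_{j-1},v_{j+1}\}$ and the set omits $v_j$;

(c) the pair is $\{v_0,w\}$ and the set contains $v_1$.

Now let $\vartheta'$ be acyclic with at most $2m$ arrows, and suppose that $\|\Sigma(\vartheta')-\Sigma(\vartheta)\|_{\max}<\beta^2/(400q^3)$. We have $\|\Sigma(\vartheta)^{-1}\|_{\rm op}\le\operatorname{tr}\Sigma(\vartheta)^{-1}\le4q$. The inverses of corresponding principal submatrices therefore differ in operator norm by at most

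$$
2(4q)^2\beta^2/(400q^2)<\beta^2/12.
$$

So, under $\vartheta'$, each pair in (a)–(c) is conditionally dependent given the rest of the set.

We finish with the usual orientation argument [19]. In an acyclic model, two nonadjacent variables are independent given the union of their parents. This union omits a common neighbor exactly when both arrows point into that neighbor. By (a), $\vartheta'$ has all $2m$ adjacencies of (2), and hence no others. By (c), it contains $v_0\to v_1\leftarrow w$. By (b), it then contains $v_1\to v_2\to\dots\to v_m$. Acyclicity forces $w\to v_j$ for every $j\ge1$, so the diagrams agree.

The sample size follows from (4), since $\|\Sigma(\vartheta)\|_{\max}\le8$. □

**Proof of Theorem 4.** Put $N=(qM)^d$ and $L=qM^2$. For any structural equation, write $Q=\Psi^{-1/2}(I-\Pi)$ and $K=Q^\top Q=\Sigma^{-1}$.

*Step 1: coordinates.* The map from the parameters of $G$ to the $d$ free entries of $Q$ is injective, with absolute Jacobian determinant at least $(2M^{3/2})^{-d}$. Let $\kappa\in\mathbb R^d$ list the diagonal entries of $K$ and its entries at the arrows of $G$. In a topological order,

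$$
K_{j\ell}=Q_{jj}Q_{j\ell}+\sum_{i>j}Q_{ij}Q_{i\ell}\qquad(\ell\le j).
$$

Thus $\kappa$ determines $Q$ row by row, starting from the last. The Jacobian of $Q\mapsto\kappa$ is triangular, with diagonal entries $Q_{jj}$ or $2Q_{jj}$, all at least $M^{-1/2}$. Hence both $Q$ and $\kappa$ have densities bounded by $N^C$.

For distinct variables $x,y$ and a set $S$ of other variables, let $T$ be the complement of $S\cup\{x,y\}$. Let $f(K)$ be the minor of $K$ with rows $T\cup\{x\}$ and columns $T\cup\{y\}$. By the Schur complement formula, $f(K)=0$ exactly when $x$ and $y$ are independent given $S$. On matrices with entries bounded by $2L^2$, the function $f$ is $N^C$-Lipschitz in $\|\cdot\|_{\max}$.

For a diagram $H$, let $f_H$ be $f(Q^\top Q)$, viewed as a polynomial in the entries of $Q$ allowed by $H$. By the Cauchy–Binet formula, it has integer coefficients and degree at most two in each variable.

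*Step 2: one competing diagram.* Fix $H\ne G$ with exactly $s$ arrows, and $0<\varepsilon\le1$. Let $\mathcal E$ be the event that some equation with arrows in $H$ has $\|K'-K\|_{\max}\le\varepsilon$. This event is semialgebraic, hence measurable. Such a $K'$ has diagonal entries at most $qM^3+1$, so the entries of $Q$ and $Q'$ are bounded by $L$. We claim that

$$
\Pr(\mathcal E)\le N^C\varepsilon^{1/4}. \tag{A.5}
$$

By Lemma 2 and the result quoted before it, we can choose $(x,y,S)$ so that exactly one of $f_G$ and $f_H$ is the zero polynomial. If $f_H\equiv0$, then $|f_G(Q)|\le N^C\varepsilon$ on $\mathcal E$, and Lemma 3 gives (A.5).

Suppose instead that $f_G\equiv0$. We transfer the volume of $\mathcal E$ to the parameter space of $H$, which has the same dimension $d$. Choose a maximal family of points in $\mathcal E$ whose vectors $\kappa$ are more than $4\varepsilon$ apart in the maximum norm. Let $K_1,\dots,K_J$ be their inverse covariance matrices. Maximality and the density bound give

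$$
\Pr(\mathcal E)\le N^CJ(8\varepsilon)^d.
$$

For each $i$, choose $Q_i'$ allowed by $H$ with $\|Q_i'^\top Q_i'-K_i\|_{\max}\le\varepsilon$. Around $Q_i'$, take the cube in $\mathbb R^d$ of half-width $r=\varepsilon/(4qL)$. Every $Q''$ in this cube satisfies

$$
\|Q''^\top Q''-K_i\|_{\max}\le\varepsilon+3qLr\le2\varepsilon.
$$

The cubes are therefore disjoint. Since $f(K_i)=0$, we have $|f_H|\le N^C\varepsilon$ on all of them. Lemma 3 on $[-2L,2L]^d$ yields $J(2r)^d\le N^C\varepsilon^{1/4}$. As $(8\varepsilon)^d=(16qL)^d(2r)^d$, (A.5) follows.

*Step 3: all competing diagrams.* Any diagram other than $G$ with at most $s$ arrows is contained in some $H\ne G$ with exactly $s$ arrows. For a proper subdiagram of $G$, one starts by adding the reverse of an arrow of $G$. There are at most $q^{2s}\le N^2$ choices of $H$, so a bound of the form (A.5) holds for the union of their events.

Since $\|K\|_{\rm op}\le qL^2$, the inequality $\|\Sigma'-\Sigma\|_{\max}<\varepsilon$ implies $\|K'-K\|_{\max}\le2q^3L^4\varepsilon$ whenever the last quantity is at most one. This proves (5) for such $\varepsilon$. For larger $\varepsilon$, (5) is trivial after increasing $C$.

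Finally, $(I-\Pi)^{-1}=\sum_{j<q}\Pi^j$ gives $\|\Sigma\|_{\max}\le N^C$. Outside a set of probability $\alpha$, (5) gives $\Delta(\vartheta)\ge\alpha^4N^{-C}$. Take $\tau$ to be one third of this bound and apply (4). □

## Appendix B: Auxiliary lemmas

**Lemma 1.** *Let $q\ge3$, and let $\Gamma(z)$ be positive definite $q\times q$ matrices indexed by a box in $\mathbb R^{q+s}$. Suppose that $z=R(\Gamma(z))$ for a rational map $R$, and that $\{x,y\}$ is the only uncorrelated pair under every $\Gamma(z)$. Then, for almost every $z$, each structural equation with covariance $\Gamma(z)$ and at most $s$ arrows has explanatory set $\{x,y\}$.*

**Proof.** Fix a diagram with at most $s$ arrows in which $x$ and $y$ have a common ancestor. The rational function $\Sigma_{xy}$ of its parameters is not identically zero, since it is positive for small positive coefficients. Its zero set is semialgebraic of dimension less than $q+s$. So is the image of this set under $R\circ\Sigma$, where that map is defined. Discard these finitely many null sets of $z$.

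For the remaining $z$, the variables $x$ and $y$ have no common ancestor in any representation with at most $s$ arrows. Variables without a common ancestor are uncorrelated, so every ancestor of $x$ is uncorrelated with every ancestor of $y$. Hence $x$ and $y$ have no parents. Each other variable is correlated with both, and must descend from both. □

The *moral graph* of a set closed under taking parents joins each of its vertices to its parents, and joins any two parents of a vertex in the set. We say that $S$ *separates* $x$ and $y$ if it meets every path between them in the moral graph of the ancestors of $S\cup\{x,y\}$.

We use the following theorem of Spirtes [18]. For any diagram $H$, cyclic or not, $x$ and $y$ are independent given $S$ under all Gaussian structural equations with arrows in $H$ if and only if $S$ separates them in $H$.

The next lemma follows from [4] when $H$ is acyclic. For related statements, see [7, 14, 16].

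**Lemma 2.** *Let $G$ be acyclic with no covered arrow. If a diagram $H$ has the same separations as $G$, then $H=G$.*

**Proof.** Let $F$ be a maximal set of vertices that have the same parents in $G$ and $H$, with all these parents in $F$. Suppose that its complement $U$ is nonempty. In either diagram, the definition of separation gives two facts:

(a) $F$ separates $x,y\in U$ exactly when they have no common ancestor in $U$.

(b) For $x\in U$, let $P(x)$ consist of the vertices of $F$ that are parents of an ancestor of $x$ in $U$. For $a\in F$, the set $F\setminus\{a\}$ separates $a$ and $x$ exactly when $a\notin P(x)$.

In particular, $P(x)$ is the same in both diagrams.

Let $Z\subseteq U$ be a strongly connected component of $H$ with no parent in $U\setminus Z$. Call a vertex of $U$ a *root* if it has no $G$-parent in $U$. Take $y\in Z$ and a root $c$ that is a $G$-ancestor of $y$. By (a), $c$ and $y$ have a common $H$-ancestor in $U$, which must lie in $Z$. Thus all vertices of $Z$ are $H$-ancestors of $c$.

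Distinct roots have no common $G$-ancestor in $U$. By (a), only one root $c$ can therefore arise in this way. We have $P(y)\subseteq P(c)$ from $H$ and the reverse inclusion from $G$. Hence $P(y)=P(c)=\mathrm{pa}_G(c)$ for every $y\in Z$.

If $Z=\{c\}$, then $c$ could be added to $F$. So we may choose $y\in Z\setminus\{c\}$. In a topological order of $G$, let $x$ be the first $G$-ancestor of $y$ in $U\setminus\{c\}$. It is not a root, so its only $G$-parent in $U$ is $c$. Its other parents lie in $P(y)=\mathrm{pa}_G(c)$. Since $c\to x$ is not covered, some $a\in\mathrm{pa}_G(c)$ is not a parent of $x$. By the local Markov property,

$$
S=(F\setminus\{a\})\cup\{c\}
$$

separates $a$ and $x$ in $G$.

We show that it does not separate them in $H$. Let $\mathcal M$ be the moral graph of the $H$-ancestors of $F\cup\{c,x\}$. It contains $Z$, and it has three properties.

1. The vertex $a$ has a neighbor in $Z\setminus\{c\}$. Indeed, $a\in P(y)$ is an $H$-parent of a vertex of $Z$. If that vertex is $c$, then $a$ is joined to a parent of $c$ in $Z$.

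2. The set $Z\setminus\{c\}$ is connected. This is clear if $c\notin Z$. Otherwise, each of its vertices has a directed path within it to a parent of $c$, and the parents of $c$ are pairwise joined.

3. The vertices $y$ and $x$ are equal or are joined by a path avoiding $F\cup\{c\}$. Indeed, if they differ, the directed path from $x$ to $y$ in $G$ avoids this set. The set then separates them in neither diagram, and the relevant moral graph in $H$ is $\mathcal M$.

Together these give a path from $a$ to $x$ in $\mathcal M$ that avoids $S$, a contradiction. □

The last lemma is an elementary polynomial small-ball inequality; see [3] for general results of this type.

**Lemma 3.** *Let $g$ be a nonzero polynomial in $d$ variables with integer coefficients and degree at most two in each variable. For $L\ge1$ and $\eta>0$, the set $\{z\in[-L,L]^d:|g(z)|\le\eta\}$ has volume at most $(4L)^d\eta^{1/4}$.*

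**Proof.** For every complex $u$, we have $\int_{-L}^L|z-u|^{-1/2}\,dz\le4\sqrt L$. Let $p$ be a univariate polynomial of degree at most two, with leading coefficient $c\neq0$. Factorization and the Cauchy–Schwarz inequality give

$$
\int_{-L}^L|p(z)|^{-1/4}\,dz\le4L|c|^{-1/4}.
$$

Apply this to one variable of $g$ at a time. Each leading coefficient is a nonzero integer polynomial in the remaining variables, and the last is a nonzero integer. Hence $\int_{[-L,L]^d}|g|^{-1/4}\le(4L)^d$. Markov's inequality completes the proof. □
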